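# Discrete-time Concurrent Learning without Persistence of Excitation: A Short Convergence Proof and Counterexamples to Exact Finite-time Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the two finite-time concurrent learning laws of Tatari, Panayiotou and Polycarpou (arXiv:2112.07765). Their main theorem, which concerns the first law, is false as stated, so it cannot be proved at full strength. Under its hypotheses (bounded approximation error, full-rank recorded data and a small learning rate), one contraction estimate proves a corrected version. With non-zero approximation error, the parameter error reaches the claimed ball in finite time, and the claimed settling time is valid once a sign is corrected. With zero approximation error, convergence is exponential, but a non-zero parameter error never vanishes if the design constant satisfies $\beta\le1$. For the second law, a period-two orbit refutes both convergence claims, and an ultimate bound is proved from bounded approximation error and full-rank data.

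*Index Terms*: Concurrent learning, discrete-time identification, finite-time attractivity.

## I. Introduction

A gradient identifier generally needs persistent excitation (PE) to recover the parameters of a system. Concurrent learning replays stored samples at every update, so that a rank test on the memory can take the place of PE [2]. For discrete-time systems, exponential convergence under such a test was obtained by Djaneye-Boundjou and Ordóñez [3].

Exact recovery after finitely many steps is a stronger demand. The estimators in [4] and [5] meet it, for noise-free regressions, through an algebraic reconstruction of the parameters. Adding a nonlinear term to a gradient step is more delicate. Explicit Euler steps can destroy the convergence of homogeneous systems [6], and discretized terminal sliding modes exhibit period-two motion [7].

The work of [1] proposes two finite-time concurrent learning (FTCL) laws, one with a normalized memory term and one with fractional powers. Its main result, Theorem 1, treats the first. The argument there expands the increment of a trace Lyapunov function, bounds the cross terms separately, and invokes a finite-time stability lemma. We know of no other proof and of no published correction.

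The present paper regards the normalization as a scalar gain. The first law then becomes a gradient step on a quadratic function, to which the textbook eigenvalue estimate applies [8]. That estimate is not new. What shortens the proof is that the same gain multiplies both the contraction margin and the disturbance bound, so it drops out of the ultimate bound.

The contributions are the following.

1. The attractivity claim of [1, Theorem 1, part 2] is proved under its original hypotheses, with an ultimate bound less than half the original radius. The printed settling time is negative for every initial error outside the ball. It is proved here with its sign corrected.
2. The exact convergence claim of [1, Theorem 1, part 1] is disproved. Under the same hypotheses, convergence is exponential, and the printed settling time bounds the time to enter an explicit ball.
3. Both parts of [1, Theorem 2] are disproved. An ultimate bound, valid for every learning rate under bounded approximation error and the rank condition, replaces them.

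*Notation:* $\|\cdot\|$ is the Euclidean or induced 2-norm, $t_+=\max\{t,0\}$, and $\lfloor t\rceil^{\alpha}=|t|^\alpha\operatorname{sign}(t)$, applied entrywise. Equation numbers in [1] refer to the arXiv version listed in the references.

## II. Problem Formulation and Preliminaries

### A. Preliminaries

**Definition 1.** A sequence is *finite-time attractive* to a set, with *settling time* $K$, if it lies in that set for all $k>K$. It *converges in finite time* if this holds for the set $\{0\}$.

**Fact 1.** For $t\le1$, one has $\sqrt{1-t}\le1-t/2$. For $t\ge0$, one has $t\exp(-(t+1)/2)\le2\exp(-3/2)<1/2$, the maximum being attained at $t=2$.

### B. Problem Formulation

As in [1], the plant is

$$x(k+1)=f(x(k))+g(x(k))u(k)=\Theta^{*T}z(k)+\varepsilon(k),$$

where $x\in\mathbb R^n$, $z(k)\in\mathbb R^{p+q}$ collects the basis functions for $f$ and $gu$, and $\Theta^*$ is the unknown optimal parameter matrix. The residual $\varepsilon$ comes from the minimum functional approximation error (MFAE). For $|c|<1$, the filters

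$$d(k+1)=cd(k)+z(k),\qquad l(k+1)=cl(k)+cx(k)$$

start from zero. Put $n_s=1+\|d\|^2+\|l\|^2$, $\bar d=d/n_s$ and $\bar y(k)=(x(k)+l(k)-c^kx(0))/n_s(k)$. Solving the linear recursion for $x+l$ gives

$$\bar y(k)=\Theta^{*T}\bar d(k)+\bar\varepsilon(k),\qquad \|\bar d(k)\|\le\tfrac12, \tag{1}$$

where $\bar\varepsilon(k)=n_s(k)^{-1}\sum_{j<k}c^{k-j-1}\varepsilon(j)$.

**Assumption 1.** There is $b\ge0$ such that $\|\bar\varepsilon(k)\|\le b$ for all $k$.

This follows from Assumption 1 of [1], where $b$ is written $b_{\bar\varepsilon}$. Zero MFAE is the case $b=0$. For an estimate $\hat\Theta(k)$, the object of study is the error $\tilde\Theta(k)=\hat\Theta(k)-\Theta^*$.

## III. The Concurrent Learning Laws

Samples taken at times $\tau_1,\dots,\tau_P$ are stored. The *rank condition* requires

$$0<\lambda I\le S\le\Lambda I,\qquad S=\sum_{h=1}^P\bar d(\tau_h)\bar d^T(\tau_h).$$

For a fixed memory, $\lambda$ and $\Lambda$ are the extreme eigenvalues of $S$. The stored samples may also be replaced over time, provided these two bounds persist. Steps are counted from the moment the full-rank memory is switched on, and $\tilde\Theta_0$ denotes the error at that moment.

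The current and recorded prediction errors are

$$e(k)=\tilde\Theta^T(k)\bar d(k)-\bar\varepsilon(k),\qquad e_h(k)=\tilde\Theta^T(k)\bar d(\tau_h)-\bar\varepsilon(\tau_h).$$

These are (13) and (17) of [1], and by (1) they can be computed from data. Write $G(k)=\sum_{h=1}^P\bar d(\tau_h)e_h^T(k)$.

*FTCL Method 1:* With positive constants $\gamma,\xi_G,\xi_C,\beta$,

$$\hat\Theta(k+1)=\hat\Theta(k)-\gamma\Big[\xi_G\bar d(k)e^T(k)+\xi_C\Big(G(k)+\frac{G(k)}{\beta+\|G(k)\|}\Big)\Big]. \tag{2}$$

*FTCL Method 2:* With positive constants $\bar\gamma,\bar\xi_G,\bar\xi_C$ and $0<\alpha<1$ (written $\gamma_1$ in [1]),

$$\hat\Theta(k+1)=\hat\Theta(k)-\bar\gamma\Big[\bar\xi_G\bar d(k)\lfloor e^T(k)\rceil^\alpha+\bar\xi_C\sum_{h=1}^P\bar d(\tau_h)\lfloor e_h^T(k)\rceil^\alpha\Big]. \tag{3}$$

**Remark 1.** In [1], Method 1 also requires $\beta>Pb$. The proofs below do not need this.

## IV. Convergence Analysis of the Two Methods

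The constants of [1] are recalled first. With $L=\xi_G+\xi_C\Lambda(1+1/\beta)$, the learning-rate condition of [1] reads

$$\mu:=2\xi_C\lambda-\gamma L^2>0. \tag{4}$$

For any $\eta>0$, set

$$a_\gamma=\gamma\mu,\qquad b_\gamma=\frac{2\sqrt\gamma\,\xi_C\lambda}{(\eta+1)\Lambda},\qquad s=\frac{b_\gamma}{1-a_\gamma},\qquad V_0=\gamma^{-1}\operatorname{tr}(\tilde\Theta_0^T\tilde\Theta_0),$$

$$b_u=\frac{2\xi_C\lambda}{(\eta+1)\Lambda}+2b\Big[\xi_G+\xi_CP+\gamma\Big(\xi_G^2+\xi_G\xi_CP+\xi_C\Lambda\big(\xi_G+\xi_CP(1+\beta^{-2})\big)\Big)\Big].$$

Let $c_0\ge0$ be arbitrary, which covers the constant in [1, (27)]. Let $b_{\tilde\Theta}$ be the positive root of $\mu r^2=b_ur+c_0$. Finally, put

$$K_1=\Big\lfloor\frac{V_0}{a_\gamma s^2+b_\gamma s}\Big\rfloor+1,\qquad T=\frac{V_0-\gamma^{-1}b_{\tilde\Theta}^2}{b_u\|\tilde\Theta_0\|+c_0-a_\gamma\gamma^{-1}b_{\tilde\Theta}^2}.$$

Theorem 1 of [1] makes three claims about (2).

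- **(C1)** With zero MFAE, $\tilde\Theta$ converges in finite time, with settling time at most $K_1$.
- **(C2)** With non-zero MFAE, $\tilde\Theta$ is finite-time attractive to the ball $\|\tilde\Theta\|\le b_{\tilde\Theta}$.
- **(C3)** The settling time in (C2) is at most $\lfloor-T\rfloor+1$.

Only one new constant is needed, namely $R=b(\xi_G+\xi_CP)/\mu$. The definitions give

$$2R<b_u/\mu\le b_{\tilde\Theta}. \tag{5}$$

**Theorem 1.** *Let Assumption 1, the rank condition and (4) hold for the law (2). Then $0<a_\gamma<1$, and the following hold for every $\eta>0$.*

1. *If $b=0$, then*

$$\|\tilde\Theta(k)\|\le(1-a_\gamma)^{k/2}\|\tilde\Theta_0\|\ \ (k\ge0),\qquad \|\tilde\Theta(k)\|<\frac{\beta}{\eta\Lambda}\ \ (k\ge K_1). \tag{6}$$

*If in addition $\gamma L<1$, which is automatic when $\beta\le1$, then*

$$\|\tilde\Theta(k)\|\ge(1-\gamma L)^k\|\tilde\Theta_0\|\ \ (k\ge0). \tag{7}$$

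2. *For every $b\ge0$,*

$$\|\tilde\Theta(k)\|\le R+(1-a_\gamma/2)^k\big(\|\tilde\Theta_0\|-R\big)_+\ \ (k\ge0). \tag{8}$$

*If $\|\tilde\Theta_0\|\le b_{\tilde\Theta}$, the error never leaves the ball $\|\tilde\Theta\|\le b_{\tilde\Theta}$. Otherwise $T>2$, and the error lies in this ball for all $k\ge\lfloor T\rfloor+1$.*

*Proof.* See the Appendix.

**Remark 2.** Part 2 proves (C2). It also proves (C3) with $T$ in place of $-T$. As printed, (C3) fails for every initial error outside the ball: since $\lfloor-T\rfloor+1<0$, it would place $\tilde\Theta_0$ inside the ball.

**Remark 3.** By (7), claim (C1) fails for every $\tilde\Theta_0\ne0$ whenever $\beta\le1$. The simulations in [1] use $\beta=0.3$ and $\beta=0.65$. The gap is inequality (41) of [1], which for $b=0$ says $\beta\le\eta\|S\tilde\Theta(k)\|$. No fixed $\eta$ satisfies this along a sequence tending to zero. If it is added as a hypothesis at all steps with $\tilde\Theta(k)\ne0$, then (6) gives (C1) immediately.

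**Theorem 2.** *Let Assumption 1 and the rank condition hold for the law (3), with any $\bar\gamma>0$. Define*

$$\sigma=\bar\xi_G+P\bar\xi_C,\qquad \rho_0=\max\{2b,(\bar\gamma\sigma)^{1/(1-\alpha)}\},\qquad \bar R=\frac{2\sigma\rho_0}{\bar\xi_C\sqrt\lambda}.$$

*Then $\|\tilde\Theta(k)\|\le\sqrt n\,\bar R$ for all*

$$k\ge\bar K:=\Big\lfloor\frac{2\|\tilde\Theta_0\|^2}{\bar\gamma\sigma\rho_0^{1+\alpha}}\Big\rfloor+1.$$

*Proof.* See the Appendix.

**Remark 4.** The goal of [1] can be met by a different, classical estimator. In exact arithmetic, conjugate gradients solve a symmetric positive definite system of order $N$ in at most $N$ steps, without matrix inversion [9]. Freeze the memory and apply them to each column of $S\hat\Theta=\sum_h\bar d(\tau_h)\bar y^T(\tau_h)$. After at most $p+q$ steps, (1) gives $\|\tilde\Theta\|\le Pb/(2\lambda)\le R$. If (2) is run from then on under (4), the bound $R$ persists by (8). In particular, the error stays exactly zero when $b=0$.

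## V. Counterexamples

Both examples use one scalar plant, with $x,u\in[-1,1]$ and $0\le\delta\le1$:

$$f(x)=\max\{-\delta,\min\{\delta,x\}\},\qquad g=0,\qquad x(0)=\delta.$$

Take constant basis functions, so that $z=[1,u]^T$. Since $f$ is odd, $\Theta^*=0$ is optimal in both the uniform and the mean-square sense.

Choose $c=0$, $u(0)=-1$ and $u(k)=1$ for $k\ge1$. In plant time, $x(k)\equiv\delta$ and

$$\bar d(1)=\tfrac13[1,-1]^T,\qquad \bar d(k)=\tfrac13[1,1]^T\ \ (k\ge2),\qquad \bar\varepsilon(k)=\delta/3\ \ (k\ge1).$$

Store the samples at times 1 and 2. Then $P=2$, $b=\delta/3$ and $S=\frac29I$, which has the best possible condition number.

*Example 1: Method 1 with zero MFAE*

Let $\delta=0$, $\xi_G=\xi_C=\beta=1$ and $\gamma=1/5$. Then $L=13/9$, and (4) holds because $1/5<36/169$. All hypotheses of [1, Theorem 1] are met, yet (7) gives

$$\|\tilde\Theta(k)\|\ge(32/45)^k\|\tilde\Theta_0\|.$$

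The steps taken before the memory is switched on multiply the error by the invertible matrices $I-\gamma\xi_G\bar d\bar d^T$. Hence no incorrect initial estimate ever becomes exact, and (C1) is false.

*Example 2: Method 2 with zero or non-zero MFAE*

The vectors $\bar d(1)$ and $\bar d(2)$ are orthogonal. Once the memory is on, multiplying (3) by $\bar d^T(2)$ therefore gives

$$e(k+1)=e(k)-\kappa\lfloor e(k)\rceil^\alpha,\qquad \kappa=\tfrac29\bar\gamma(\bar\xi_G+\bar\xi_C).$$

This recursion has the period-two orbit $\pm e_*$, where $e_*=(\kappa/2)^{1/(1-\alpha)}$, an effect familiar from [7]. A suitable initial estimate lands on the orbit, because each earlier step acts on $\bar d^T(2)\tilde\Theta$ by a surjective map of $\mathbb R$.

Whenever $e(k)=e_*$, one has $e_*\le\bar d^T(2)\tilde\Theta(k)\le\|\tilde\Theta(k)\|/2$. Thus

$$\limsup_{k\to\infty}\|\tilde\Theta(k)\|\ge2e_*>0 \tag{9}$$

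for every $\bar\gamma>0$, and $e_*$ does not depend on $\delta$.

Theorem 2 of [1] assumes $\bar\gamma<A/B$, where $A,B>0$ are independent of $\delta$ and $\bar\gamma$. Fix such a $\bar\gamma$.

- For $\delta=0$, part 1 of that theorem asserts finite-time convergence, contrary to (9).
- For $\delta>0$, part 2 asserts attractivity to a ball whose radius is the positive root of $(A-\bar\gamma B)r^{1+\alpha}=b'r+c'$. The coefficients $b',c'$ in [1, (34), (35)] tend to zero with $b$, and so does this root. For small $\delta$, this also contradicts (9).

The same orbit shows that the order $\bar\gamma^{1/(1-\alpha)}$ in Theorem 2 cannot be improved in general.

## VI. Conclusion

Under the hypotheses of [1], one eigenvalue estimate yields the attractivity claim for Method 1, its sign-corrected settling time, and exponential convergence for zero MFAE. Those hypotheses do not give exact finite-time convergence for either method. Under the rank condition and bounded MFAE, Method 2 reaches a ball whose radius depends on both the approximation error and the learning rate.

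## VII. Appendix: Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Write $r_k=\|\tilde\Theta(k)\|$ and, at step $k$,

$$w=1+\frac1{\beta+\|G(k)\|}\in\Big(1,1+\frac1\beta\Big].$$

Then (2) becomes

$$\tilde\Theta(k+1)=(I-\gamma H)\tilde\Theta(k)+\gamma W,$$

where

$$H=\xi_G\bar d(k)\bar d^T(k)+w\xi_CS,\qquad W=\xi_G\bar d(k)\bar\varepsilon^T(k)+w\xi_C\sum_{h=1}^P\bar d(\tau_h)\bar\varepsilon^T(\tau_h).$$

By (1), $\|W\|\le w\mu R/2$. The matrix $H$ is symmetric, with eigenvalues in $[w\xi_C\lambda,L]$. Expanding $(1-\gamma\nu)^2$ for each eigenvalue $\nu$, and using $a_\gamma\le2\gamma\xi_C\lambda$, gives

$$\|I-\gamma H\|^2\le1-2\gamma w\xi_C\lambda+\gamma^2L^2=1-a_\gamma-2\gamma\xi_C\lambda(w-1)\le1-wa_\gamma. \tag{10}$$

In particular, $0<a_\gamma<wa_\gamma\le1$. The two parts follow from (10).

1) Let $b=0$, so that $W=0$ and $G(k)=S\tilde\Theta(k)$. The first bound in (6) is immediate from (10), and $r_k$ is non-increasing.

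If $\gamma L<1$, all eigenvalues of $I-\gamma H$ are at least $1-\gamma L$, which proves (7). If $\beta\le1$, then $L>2\xi_C\lambda$, so (4) gives $\gamma L<2\xi_C\lambda/L<1$.

For the second bound in (6), we count steps, as in the Lyapunov lemma used in [1]. Put $v_k=r_k^2/\gamma$, so that $v_0\le V_0$. Whenever $r_k\ge\beta/(\eta\Lambda)$, one has $w-1\ge1/((\eta+1)\Lambda r_k)$, and (10) gives

$$0\le v_{k+1}\le(1-a_\gamma)v_k-b_\gamma\sqrt{v_k}.$$

This forces $\sqrt{v_k}\ge s$, and hence $v_k-v_{k+1}\ge a_\gamma s^2+b_\gamma s$. Since $K_1$ such decrements would exceed $V_0$, some $k<K_1$ has $r_k<\beta/(\eta\Lambda)$. Monotonicity completes (6).

2) By (10) and Fact 1, $r_{k+1}\le(1-wa_\gamma/2)r_k+wa_\gamma R/2$. Equivalently,

$$r_{k+1}-R\le(1-wa_\gamma/2)(r_k-R).$$

The factor lies in $[0,1-a_\gamma/2]$, so induction gives (8). If $r_0\le b_{\tilde\Theta}$, then (8) and (5) give $r_k\le\max\{R,r_0\}\le b_{\tilde\Theta}$.

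Otherwise, let $t=r_0/b_{\tilde\Theta}>1$. By the equation defining $b_{\tilde\Theta}$, the denominator of $T$ equals $b_u(r_0-b_{\tilde\Theta})$. Using $\gamma V_0\ge r_0^2$ and (5),

$$T\ge\frac{r_0+b_{\tilde\Theta}}{\gamma b_u}\ge\frac{t+1}{a_\gamma}>2.$$

For $k\ge T$, inequalities (8) and (5) and Fact 1 now give

$$r_k\le R+r_0\exp(-a_\gamma k/2)\le b_{\tilde\Theta}\Big[\tfrac12+t\exp\big(-(t+1)/2\big)\Big]<b_{\tilde\Theta}.\qquad\blacksquare$$

*Proof of Theorem 2.* The law (3) updates each column $\theta$ of $\tilde\Theta$ separately. At a given step, let $d_0$ be the current normalized regressor and $d_1,\dots,d_P$ the stored ones. Let $\zeta_h=d_h^T\theta-\epsilon_h$, with $|\epsilon_h|\le b$, be the corresponding entries of the prediction errors.

Define weights $\pi_0=\bar\xi_G/\sigma$ and $\pi_h=\bar\xi_C/\sigma$ for $h\ge1$, which sum to one. The updated column is $\theta^+=\theta-\bar\gamma\sigma\psi$, where

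$$\psi=\sum_{h=0}^P\pi_hd_h\lfloor\zeta_h\rceil^\alpha.$$

Put $\rho=\big(\sum_{h=0}^P\pi_h|\zeta_h|^{1+\alpha}\big)^{1/(1+\alpha)}$. Jensen's inequality gives $\sum_h\pi_h|\zeta_h|^\alpha\le\rho^\alpha$, and therefore

$$\|\psi\|\le\rho^\alpha/2,\qquad \theta^T\psi\ge\rho^{1+\alpha}-b\rho^\alpha.$$

There are two cases.

1) If $\rho\ge\rho_0$, then $b\le\rho/2$ and $\bar\gamma\sigma\rho^\alpha\le\rho$. Hence

$$\|\theta^+\|^2-\|\theta\|^2\le-\bar\gamma\sigma\rho^{1+\alpha}+\tfrac14\bar\gamma^2\sigma^2\rho^{2\alpha}\le-\tfrac12\bar\gamma\sigma\rho_0^{1+\alpha}.$$

2) If $\rho<\rho_0$, use the rank condition, the inequality $\|\cdot\|_2\le\|\cdot\|_{1+\alpha}$, and $\sigma/\bar\xi_C\ge P\ge1$ to obtain

$$\sqrt\lambda\,\|\theta\|\le\Big(\sum_{h=1}^P\zeta_h^2\Big)^{1/2}+\sqrt P\,b\le\Big(\frac\sigma{\bar\xi_C}\Big)^{\frac1{1+\alpha}}\rho_0+\frac{P\rho_0}2\le\frac{3\sigma\rho_0}{2\bar\xi_C}.$$

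Thus $\|\theta\|\le3\bar R/4$. Also $\|\theta^+-\theta\|\le\bar\gamma\sigma\rho_0^\alpha/2\le\rho_0/2\le\bar R/4$, where the last step uses $\lambda\le\operatorname{tr}S\le P/4$. Hence $\|\theta^+\|\le\bar R$.

The two cases show that the ball $\|\theta\|\le\bar R$ is invariant. Initially $\|\theta\|\le\|\tilde\Theta_0\|$, so case 1 cannot occur at all of the first $\bar K$ steps. Each of the $n$ columns therefore lies in the ball for $k\ge\bar K$, which gives $\|\tilde\Theta(k)\|\le\sqrt n\,\bar R$. $\blacksquare$

## References

[1] F. Tatari, C. Panayiotou, and M. Polycarpou, "Nonlinear discrete-time system identification without persistence of excitation: Finite-time concurrent learning methods," arXiv:2112.07765.

[2] G. Chowdhary and E. Johnson, "Concurrent learning for convergence in adaptive control without persistency of excitation," in *Proc. 49th IEEE Conf. Decis. Control*, 2010, pp. 3674–3679.

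[3] O. Djaneye-Boundjou, "Discrete-time concurrent learning for system identification and applications: Leveraging memory usage for good learning," Ph.D. dissertation (advisor R. Ordóñez), Univ. of Dayton, 2017.

[4] R. Ortega, A. Bobtsov, and N. Nikolaev, "Parameter identification with finite-convergence time alertness preservation," arXiv:2012.00369, 2020.

[5] A. Saoud, R. S. Johnson, and R. G. Sanfelice, "Robust hybrid finite time parameter estimation without persistence of excitation," arXiv:2603.02534, 2026.

[6] D. Efimov, A. Polyakov, A. Levant, and W. Perruquetti, "Realization and discretization of asymptotically stable homogeneous systems," *IEEE Trans. Autom. Control*, vol. 62, no. 11, pp. 5962–5969, 2017.

[7] A. K. Behera and B. Bandyopadhyay, "Steady-state behaviour of discretized terminal sliding mode," *Automatica*, vol. 54, pp. 176–181, 2015.

[8] B. T. Polyak, *Introduction to Optimization*. Optimization Software, 1987.

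[9] M. R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems," *J. Res. Nat. Bur. Standards*, vol. 49, no. 6, pp. 409–436, 1952.
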